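# Diffusion Needs No Discretization Error: Tight Query Bounds for Gaussian Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for diffusion samplers with a fixed number of score evaluations contain a discretization error that decays but never vanishes. We ask whether this error is necessary. For Gaussian targets it is not. In dimension $d$ and with condition number $\kappa$, the continuous-time reverse diffusion can be simulated exactly from at most $\frac{3}{2\pi^2}\log(16\kappa)\log(20d)+6$ noisy scores, on every run and in a single batch. One budget therefore reaches every accuracy, which takes order $d$ evaluations of the unnoised score. We prove a matching lower bound for all adaptive randomized samplers. For large $\kappa$, the optimal total variation error drops from one to zero at about $\log\kappa\,\log d/(4\pi^2)$ evaluations. In 2-Wasserstein distance, accuracy $\varepsilon$ costs $\Theta(\min\{L,\log\kappa\}\min\{L,\log d\})$ evaluations, where $L=\log(\sqrt{d\lambda_{\max}}/\varepsilon)$. The lower bounds assume that $\log\kappa$ is small compared with a power of $d$.

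## 1 Introduction

Diffusion samplers use the scores of noisy versions of the target, whereas Langevin samplers use only the score of the target itself. Perbost, Bach and Marion (2026) measure the difference on Gaussian targets. They show that the Euler–Maruyama diffusion sampler has Wasserstein error $O(\sqrt{d\lambda_{\max}}\log N/N)$ after $N$ steps, without the factor $\sqrt\kappa$ paid by Langevin dynamics. Their bound has three terms: initialization, early stopping and discretization. The first two belong to the continuous process and are made small by widening the range of noise levels. The third is the price of having only $N$ scores, and it determines the rate.

Must a sampler with $N$ scores pay this price? It seems that it must. Drawing from $\mathcal N(0,\Sigma)$ amounts to applying $\Sigma^{1/2}$, noisy scores apply rational functions of $\Sigma$, and the square root is not rational. We show that this reasoning is correct for every linear scheme, and that a single data-dependent coin flip defeats it.

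**Contributions.** We first determine the best error of linear samplers, a class that includes the usual discretizations (Proposition 1). We then construct a nonlinear sampler with no discretization error and a deterministic budget of $O(\log\kappa\log d)$ (Theorem 2). In Section 3 we show that no sampler can use fewer scores, up to a constant factor, even for constant accuracy. We also identify the leading constant at which approximate sampling becomes possible. Table 1 collects the resulting complexities.

**Table 1.** Number of scores, on every run, needed for accuracy $\varepsilon$. Here $L=\log(\sqrt{d\lambda_{\max}}/\varepsilon)$. The first two rows are earlier results. Corollary 5 gives the last two and their range of validity.

| Scores and samplers | Total variation | $W_2$ |
|---|---|---|
| Unnoised, all samplers | $\Theta(\min\{d,\sqrt\kappa\log(d/\varepsilon)\})$ | |
| Noisy, Euler–Maruyama | | $\tilde O(e^{L})$ |
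| Noisy, linear samplers | $\Theta(\log\kappa\,\log(d/\varepsilon))$ | $\Theta(\min\{L,\log\kappa\}\,L)$ |
| Noisy, all samplers | $\Theta(\log\kappa\,\log d)$ | $\Theta(\min\{L,\log\kappa\}\min\{L,\log d\})$ |

**Related work.** The closest work is that of Liu (2026), who treats noisy Gaussian scores as resolvents and obtains a budget logarithmic in $\kappa$ and polylogarithmic in $d/\varepsilon$. The converse in that work counts the bits returned by a finite-precision oracle. Rational approximation of the square root goes back to Zolotarev and is an established tool for matrix functions and Gaussian simulation (Hale et al., 2008; Aune et al., 2013). It gives the upper bounds of Proposition 1, for which we claim no novelty. All these budgets diverge as $\varepsilon\to0$. Exact simulation by rejection (Beskos and Roberts, 2005; Chen et al., 2026) has no bias, but its number of queries is random and unbounded.

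For the unnoised score, Chewi et al. (2023) reduce adaptive algorithms to block Krylov methods. The first row of Table 1, valid for $4\le\kappa\le d^{2-\gamma}$ with $\gamma>0$ fixed, combines their upper bound with a lower bound of Zhou and Suzuki (reported in Zhou and Suzuki, 2026, Table 1). Dogariu (2026) finds the threshold $c_\star(\kappa)\log d$, with $c_\star(\kappa)\sim\sqrt\kappa/8$, for the number of rounds of bounded width. Our lower bound follows the plan of these works: a Krylov reduction, then a spectrum placed at the extremal points of an approximation problem. The new difficulty is that the sampler chooses its poles adaptively from a continuum. The lower bounds of Xun and Price (2026) concern approximate scores of non-Gaussian targets. We know of no earlier lower bound for exact noisy Gaussian scores.

Our exact sampler borrows three devices: thinning with one retry (Dwivedi et al., 2019), the representation of a determinant by an auxiliary Gaussian field (Weingarten and Petcher, 1981), and an acceptance rule that is linear in an unbiased estimate (Kennedy and Kuti, 1985). Their combination into an exact sampler with a bounded budget appears to be new.

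## 2 Sampling: noisy scores remove the discretization error

### 2.1 Problem setup

The target is $\mathbb P=\mathcal N(0,\Sigma)$ on $\mathbb R^d$. The matrix $\Sigma$ is unknown and positive definite, with spectrum in a known interval $[\lambda_{\min},\lambda_{\max}]$. We set $\kappa=\lambda_{\max}/\lambda_{\min}>1$, and write $\kappa=\infty$ when $\lambda_{\min}=0$. The score at noise level $t\ge0$ and its condition number are
$$
s_t(x)=-(\Sigma+tI)^{-1}x,\qquad \kappa_t=\frac{\lambda_{\max}+t}{\lambda_{\min}+t}.
$$

**Samplers.** A *sampler with budget $N$* is a measurable randomized algorithm that evaluates $s_t(x)$ at no more than $N$ pairs $(t,x)$, chosen adaptively, and returns a vector. Arithmetic is exact. The sampler is *linear* if its noise levels are fixed in advance, and if its query points and output are fixed scalar combinations of earlier answers and independent standard Gaussian vectors. The three schemes studied by Perbost et al. are linear, as are multistep and Runge–Kutta schemes on a fixed grid.

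The *minimax error* is the infimum over samplers of the supremum over $\Sigma$ of the distance between the output law and $\mathbb P$. The *$\varepsilon$-complexity* is the least budget with which some sampler has error at most $\varepsilon$ for every $\Sigma$.

**The reverse process.** For $0\le\delta<T$, consider
$$
\mathrm dY_t=s_{T-t}(Y_t)\,\mathrm dt+\mathrm dW_t,\qquad 0\le t\le T-\delta .
$$
Solving this linear equation gives
$$
Y_{T-\delta}\mid Y_0\ \sim\ \mathcal N\big(MY_0,(T-\delta)M\big),\qquad M=(\Sigma+\delta I)(\Sigma+TI)^{-1}. \tag{1}
$$
For $Y_0\sim\mathcal N(0,TI)$, the terminal law is $\mathbb P_{T,\delta}=\mathcal N(0,\Sigma+\delta I-\Sigma M^2)$. It carries only the initialization and early-stopping errors.

**Two approximation constants.** Let $K$ be the complete elliptic integral of the first kind, as a function of its modulus, and put
$$
\omega(\kappa)=\pi\,\frac{K(\kappa^{-1/2})}{K(\sqrt{1-1/\kappa})}.
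$$
This function is decreasing, satisfies $\omega(2)=\pi$, and obeys the classical bounds
$$
\frac{\pi^2}{\log(16\kappa)}\le\omega(\kappa)\le\frac{\pi^2}{\log\kappa}. \tag{2}
$$
Let $E_N$ be the error of best uniform approximation of $\sqrt\lambda$ on $[0,1]$ by ratios of polynomials of degree at most $N$. Stahl (2003) proved that
$$
E_N\sim 8e^{-\pi\sqrt{2N}}. \tag{3}
$$

### 2.2 Linear samplers: the rational approximation barrier

We begin with what can be gained by tuning coefficients. All proofs are in the appendices.

**Proposition 1 (Linear samplers).** *Let $d\ge1$ and $N\ge0$, and consider linear samplers with budget $N$.*

- *If $\kappa<\infty$, put $q=e^{-(2N+1)\omega(\kappa)}$. The minimax total variation error lies between $\frac1{100}\min\{1,\sqrt d\,q\}$ and $20\sqrt d\,q$. The minimax $W_2$ error is at least $\sqrt{d\lambda_{\min}}\,q$, and at most $5\sqrt{d\lambda_{\max}}\,q$ when $q\le1/20$.*
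- *If $\kappa=\infty$, the minimax $W_2$ error equals $\sqrt{d\lambda_{\max}}\,E_N$.*

The best condition-free rate of a linear sampler is thus $8e^{-\pi\sqrt{2N}}$, compared with $\log N/N$ for Euler–Maruyama. To describe the optimal scheme, call
$$
r(\lambda)=c_0\prod_{k=1}^n\frac{\lambda+z_k}{\lambda+p_k},\qquad c_0>0,\quad 0<z_1<p_1<\dots<z_n<p_n, \tag{4}
$$
an *interlacing function of degree $n$*. The update $Y\leftarrow Y+(p_k-z_k)s_{p_k}(Y)$ applies the $k$-th factor of $r(\Sigma)$. It is the drift of an Euler–Maruyama step from level $p_k$ to level $z_k$. The upper bounds are attained by $N$ such steps, started from $\mathcal N(0,c_0^2I)$. The lower bounds show that neither memory nor injected noise improves the rate.

### 2.3 Nonlinear samplers: crossing the barrier

**Theorem 2 (Exact simulation).** *Let $0\le\delta<T$ with $\lambda_{\min}+\delta>0$, and set $\bar\kappa=\kappa_\delta/\kappa_T\le\min\{\kappa,T/\delta\}$. Let $n\ge0$ be the least integer with $(2n+1)\,\omega(\bar\kappa)\ge\log(20d)$. There is a sampler that, given any $Y_0$, returns an exact draw from (1) with budget*
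$$
3n+4\ \le\ \frac{3\log(20d)}{2\,\omega(\bar\kappa)}+6\ \le\ \frac{3}{2\pi^2}\log(16\bar\kappa)\log(20d)+6 .
$$
*Its noise levels lie in $[\delta,T]$, and none of its queries depends on the answer to another.*

For $d=1000$ and $\kappa=10^6$, the running example of Perbost et al., 28 scores suffice for all $T$ and $\delta$. The errors that remain satisfy
$$
\mathrm{TV}(\mathbb P_{T,0},\mathbb P)\le\frac32\sqrt d\,\frac{\lambda_{\max}^2}{T^2},\qquad
W_2(\mathbb P_{T,\delta},\mathbb P)\le\sqrt{d\delta}+\sqrt{d\lambda_{\max}}\,\frac{\lambda_{\max}+\delta}{T}. \tag{5}
$$
When $\kappa<\infty$, they can be made arbitrarily small without increasing the budget.

The sampler returns $MY_0+\sqrt{T-\delta}\,Z$, where $Z\sim\mathcal N(0,M)$ is generated as follows. Let $r$ be Zolotarev's interlacing approximation of degree $n$ to the square root, on the known interval containing the spectrum of $M$.

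1. Draw $u_1,u_2,v$ independently and uniformly on the unit sphere.
2. Compute $y_i=r(M)u_i$ and $a_i=y_i^\top M^{-1}y_i$ for $i=1,2$.
3. Compute $w=r(M)^{-1}v$ and $b=w^\top Mw$.
4. Set $J=1$ with probability $(a_1b)^{-d/2}-\frac12$, and $J=2$ otherwise.
5. Return $Z=\chi\,y_J/\sqrt{a_J}$, where $\chi$ is the norm of an independent standard Gaussian vector in $\mathbb R^d$.

Step 4 keeps the first proposal with a probability chosen so that its bias cancels that of the second. This requires the normalized likelihood ratio, which contains an unknown determinant. Step 3 estimates that determinant without bias by running the proposal map backwards. Noisy scores make this possible, because $1/r$ has its poles on the negative axis just as $r$ does. With the unnoised score, the proposal is a polynomial in $\Sigma^{-1}$, and its inverse is not.

The five steps apply to any positive definite $M$ with known spectral bounds. They give an exact draw from $\mathcal N(0,M)$ from $3n+2$ shifted linear solves and one matrix-vector product.

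## 3 Lower bounds: what remains of the condition number

Since one nonlinear step removes the dependence on $\varepsilon$, one may hope that others remove $\log\kappa$ or $\log d$. They do not.

**Theorem 3 (All samplers).** *Consider any sampler with budget $N$, and let $\mathbb P_N$ be its output law.*

- *Suppose that $\kappa<\infty$ and that $\Gamma:=d\,e^{-(4N+2)\omega(\kappa)}/(N+1)^2\ge512$. Then, for some admissible $\Sigma$,*
$$
\mathrm{TV}(\mathbb P_N,\mathbb P)\ge1-8e^{-\Gamma/128},\qquad
W_2(\mathbb P_N,\mathbb P)\ge\frac15\sqrt{\frac{d\lambda_{\min}}{N+1}}\;e^{-(2N+1)\omega(\kappa)} .
$$
- *Suppose that $\kappa=\infty$ and that $\sqrt d\,E_N\ge136(N+1)$. Then, for some admissible $\Sigma$,*
$$
W_2(\mathbb P_N,\mathbb P)\ge\frac1{10}\sqrt{\frac{d\lambda_{\max}}{N+1}}\;E_N .
$$

Up to powers of $N$, the barrier of Proposition 1 therefore applies to every sampler until the approximation error reaches $d^{-1/2}$. This is the size of the relative fluctuations of a true sample. The error disappears altogether soon after.

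**Corollary 4 (Threshold).** *Let $d\to\infty$ with $\kappa\ge2$ and $\log\kappa\le d^{o(1)}$. Fix $\gamma\in(0,1)$ and set*
$$
N_c=\frac{\log d}{4\,\omega(\kappa)} .
$$
*The minimax total variation error tends to $1$ if $N\le(1-\gamma)N_c$, and to $0$ if $N\ge(1+\gamma)N_c$. It equals $0$ for all large $d$ if $N\ge(6+\gamma)N_c$.*

By (2), $N_c\sim\log\kappa\,\log d/(4\pi^2)$ when $\kappa\to\infty$. In the last statement, the infimum is approached by letting $T\to\infty$.

**Corollary 5 ($\varepsilon$-complexity).** *There are universal constants $d_0,L_0$ such that the following holds for $d\ge d_0$ and $2\le\kappa\le\infty$, with universal implied constants.*

- *If $\log\kappa\le d^{1/4}$ and $0<\varepsilon<1/100$, the $\varepsilon$-complexity in total variation is $\Theta(\log\kappa\,\log d)$.*
- *If $L=\log(\sqrt{d\lambda_{\max}}/\varepsilon)\ge L_0$ and $\min\{L,\log\kappa\}\le d^{1/4}$, the $\varepsilon$-complexity in $W_2$ is*
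$$
\Theta\big(\min\{L,\log\kappa\}\cdot\min\{L,\log d\}\big).
$$

*For linear samplers, these complexities are $\Theta(\log\kappa\,\log(d/\varepsilon))$ and $\Theta(\min\{L,\log\kappa\}\,L)$.*

Some restriction on $\kappa$ is necessary, since $d$ queries reveal $\Sigma$. The exponent $1/4$ is not optimized.

**Remark 6 (Random budgets).** The lower bound of order $\log\kappa\log d$ also holds for the expected number of queries. Stopping a sampler at four times its worst-case expected budget changes its law by at most $1/4$ in total variation, while Theorem 3 gives an error above $0.85$. In contrast, the separation in $\varepsilon$ in Table 1 concerns budgets that hold on every run. If only the mean is bounded, rejection sampling removes $\varepsilon$ for both kinds of score.

## 4 Conclusion

On Gaussian targets, noisy scores have two distinct advantages over the unnoised score. They replace $\sqrt\kappa$ by $\log\kappa$, which cannot be improved in total variation. They also make the budget independent of the accuracy, which no linear discretization can do.

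The results concern exact scores and exact arithmetic, and the exact sampler relies on the target being Gaussian. We have not located the onset of exactness within $[N_c,6N_c]$, nor treated condition numbers that are nearly exponential in $d$.

## References

- N. I. Akhiezer. *Elements of the Theory of Elliptic Functions.* AMS, 1990.
- E. Aune, J. Eidsvik and Y. Pokern. Iterative numerical methods for sampling from high dimensional Gaussian distributions. *Stat. Comput.*, 2013.
- B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.
- A. Beskos and G. O. Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.*, 2005.
- F. Chen, S. Chewi, A. Rakhlin and M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
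- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
- L. Devroye, A. Mehrabian and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.
- E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.
- R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich and A. Ramdas. The power of online thinning in reducing discrepancy. *Probab. Theory Related Fields*, 2019.
- A. A. Gonchar. Zolotarev problems connected with rational functions. *Math. USSR-Sb.*, 1969.
- N. Hale, N. J. Higham and L. N. Trefethen. Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals. *SIAM J. Numer. Anal.*, 2008.
- A. D. Kennedy and J. Kuti. Noise without noise: a new Monte Carlo method. *Phys. Rev. Lett.*, 1985.
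- J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769, 2026.
- D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
- A. Perbost, F. Bach and P. Marion. Diffusion removes Langevin's conditioning dependence: a sharp Gaussian analysis. arXiv:2610.12052, 2026.
- H. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Math.*, 2003.
- D. Weingarten and D. Petcher. Monte Carlo integration for lattice gauge theories with fermions. *Phys. Lett. B*, 1981.
- Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

## Appendix A. Preliminaries

For centered Gaussians with commuting covariances, $W_2=\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_F$. We also use three published results.

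**(F1)** (Zolotarev; see Akhiezer, 1990; Gonchar, 1969; Beckermann and Townsend, 2017, Section 3.) Let $0<a<b$ and $k\ge1$. There are $x_1<\dots<x_k$ in $(\sqrt a,\sqrt b)$ such that $B(x)=\prod_{j}\frac{x_j-x}{x_j+x}$ attains $\beta=\max_{[\sqrt a,\sqrt b]}|B|$ with alternating signs at $k+1$ points, the first sign being positive. Moreover,
$$
e^{-k\omega(b/a)}\le\beta\le2e^{-k\omega(b/a)}.
$$

**(F2)** (Devroye et al., 2018, Theorem 1.1.) For positive definite $\Sigma_1,\Sigma_2$, let $\varrho=\min\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\}$. Then
$$
\tfrac1{100}\varrho\le\mathrm{TV}\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\big)\le\tfrac32\varrho .
$$

**(F3)** (Davidson and Szarek, 2001, Theorem II.13.) Let $G$ be a $p\times k$ standard Gaussian matrix with $p\ge k$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt k+t$ of $\sqrt p$.

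The first lemma is classical. Its construction is the one used by Newman (1964).

**Lemma A.1 (Extremal approximants).** *Let $n\ge0$.*

*(i) For $0<a<b$, there are an interlacing $r$ of degree $n$, points $\lambda_0<\dots<\lambda_{2n+1}$ in $[a,b]$, and a number $\beta$ with $e^{-(2n+1)\omega(b/a)}\le\beta\le2e^{-(2n+1)\omega(b/a)}$, such that*
$$
\left|\frac{r(\lambda)-\sqrt\lambda}{r(\lambda)+\sqrt\lambda}\right|\le\beta\ \text{ on }[a,b],\qquad
\frac{r(\lambda_j)-\sqrt{\lambda_j}}{r(\lambda_j)+\sqrt{\lambda_j}}=(-1)^j\beta .
$$

*(ii) There are an interlacing $r$ of degree $n$ and points $\lambda_0<\dots<\lambda_{2n+1}$ in $[0,1]$ such that $|r(\lambda)-\sqrt\lambda|\le E_n$ on $[0,1]$ and $r(\lambda_j)-\sqrt{\lambda_j}=(-1)^jE_n$.*

*Proof.* For positive $x_1,\dots,x_{2n+1}$, write $\prod_j(x_j+x)=A(x^2)+xC(x^2)$. Both $A$ and $C$ have degree $n$ and positive coefficients. As $y$ runs from $0$ to $\infty$, the argument of $\prod_j(x_j+iy)$ increases from $0$ to $(2n+1)\pi/2$. It passes through $\pi/2,\pi,\dots,n\pi$, where $A(-y^2)$ and $C(-y^2)$ vanish in turn. Hence $r=A/C$ is interlacing, and
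$$
\frac{r(x^2)-x}{r(x^2)+x}=\prod_j\frac{x_j-x}{x_j+x}. \tag{6}
$$
Part (i) follows from (F1).

For (ii), write the best approximant as $P/Q$ in lowest terms, with $\max(\deg P,\deg Q)=n-\nu$. By Chebyshev's alternation theorem, its error equioscillates at $2n+2-\nu$ points or more. The nonzero polynomial $P(x^2)-xQ(x^2)$ thus has at least $2n+1-\nu$ positive zeros, and its degree is at most $2n+1-2\nu$. So $\nu=0$, and this polynomial is a multiple of $\prod_j(x_j-x)$, where the $x_j^2$ separate the alternation points. Therefore $P/Q=A/C$, and (6) gives the signs. ∎

The next lemma underlies all our lower bounds. It places no condition on the location of the poles of $c$, which lets us handle adaptive noise levels.

**Lemma A.2 (Comparison).** *Let $r$ be interlacing of degree $N$, and let $0<\lambda_0<\dots<\lambda_{2N+1}$. Let $c=P/Q^2$, where $P,Q$ are real polynomials with $\deg P\le2N$, $\deg Q\le N$, $P\ge0$ on $\mathbb R$, and $Q(\lambda_j)\ne0$ for all $j$. Then, for some $j$,*
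$$
(-1)^j\Big(\sqrt{c(\lambda_j)}-r(\lambda_j)\Big)\ge0 .
$$

*Proof.* Write $r=A/C$ as in (4), and set $H=A^2Q^2-PC^2$, a polynomial of degree at most $4N$. If the conclusion fails, then $(-1)^jH(\lambda_j)>0$ for all $j$. On the negative axis, $H(-z_k)\le0$ because $P\ge0$, and $H(-p_k)\ge0$. Thus $H$ alternates weakly in sign along the $4N+2$ points
$$
-p_N<-z_N<\dots<-p_1<-z_1<\lambda_0<\dots<\lambda_{2N+1}.
$$
Call these points $y_i$. The divided difference $\sum_iH(y_i)/\prod_{l\ne i}(y_i-y_l)$ vanishes, since it has order $4N+1$. But its nonzero terms all have the same sign, and the terms at the $\lambda_j$ are nonzero. This is a contradiction. ∎

## Appendix B. Proof of Proposition 1 (linear samplers)

### B.1 Upper bounds

For an interlacing $r$ of degree $N$, the scheme described after (4) has output law $\mathcal N(0,r(\Sigma)^2)$. If $\kappa=\infty$, Lemma A.1(ii), rescaled to $[0,\lambda_{\max}]$, gives $W_2\le\sqrt{d\lambda_{\max}}E_N$.

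If $\kappa<\infty$, use Lemma A.1(i). The total variation bound is trivial unless $q\le1/20$, in which case $\beta\le2q\le1/10$. On the spectrum we then have
$$
\Big|\frac{r(\lambda)^2}{\lambda}-1\Big|\le\frac{4\beta}{(1-\beta)^2}\le10q,\qquad
\Big|\frac{r(\lambda)}{\sqrt\lambda}-1\Big|\le\frac{2\beta}{1-\beta}\le5q .
$$
The first inequality and (F2) give the total variation bound. The second gives the $W_2$ bound.

### B.2 Lower bounds

Consider a linear sampler with noise levels $t_1,\dots,t_N$ and Gaussian inputs $g_i$. Put $Q_k(\lambda)=\prod_{l\le k}(\lambda+t_l)$. By induction, every vector available after $k$ queries has the form $\sum_iP_i(\Sigma)Q_k(\Sigma)^{-1}g_i$, with fixed polynomials $P_i$ of degree at most $k$. The output law is therefore $\mathcal N(0,c(\Sigma))$, where $c=\sum_iP_i^2/Q_N^2$ satisfies the assumptions of Lemma A.2.

For $\kappa<\infty$, take $r$ and the $\lambda_j$ from Lemma A.1(i). Let $j$ be given by Lemma A.2, and choose $\Sigma=\lambda_jI$. Then
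$$
\big|\sqrt{c(\lambda_j)}-\sqrt{\lambda_j}\big|\ge\big|r(\lambda_j)-\sqrt{\lambda_j}\big|\ge q\sqrt{\lambda_j}.
$$
This gives the $W_2$ bound. It also gives $|c(\lambda_j)/\lambda_j-1|\ge q$, so (F2) yields the total variation bound. (If $c(\lambda_j)=0$, the total variation is $1$.)

For $\kappa=\infty$, argue in the same way with Lemma A.1(ii). If $\lambda_0=0$, replace it by a positive number and let that number tend to zero. ∎

## Appendix C. Proof of Theorem 2 (exact simulation)

### C.1 Overview

The map $\lambda\mapsto(\lambda+\delta)/(\lambda+T)$ is increasing. The spectrum of $M$ thus lies in a known interval whose endpoints have ratio $\bar\kappa$. Let $r$ be given by Lemma A.1(i) on this interval, so that $\beta\le1/(10d)$, and put
$$
R=r(M)^2M^{-1},\qquad \Omega=(a_1b)^{-d/2}.
$$
We check that step 4 is well defined, compute the law of $Z$, and count the queries.

### C.2 The selection probability

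We have $a_i=u_i^\top Ru_i$ and $b=v^\top R^{-1}v$. Every eigenvalue $\rho$ of $R$ satisfies
$$
|\log\rho|\le2\log\frac{1+\beta}{1-\beta}\le\frac{4\beta}{1-\beta^2}\le\frac{40}{99\,d}<\frac{\log(3/2)}{d}.
$$
The same bound holds for $|\log a_1|$ and $|\log b|$. Hence $\Omega\in[2/3,3/2]$ on every run, and $\Omega-\frac12$ is a probability.

### C.3 The law of the output

Let $S$ be positive definite. Integrating out the radius shows that the direction of an $\mathcal N(0,S)$ vector has density
$$
f_S(\theta)=(\det S)^{-1/2}\,(\theta^\top S^{-1}\theta)^{-d/2}
$$
with respect to the uniform probability on the sphere. Since $f_R$ integrates to one,
$$
\mathbb E\,b^{-d/2}=(\det R)^{1/2}. \tag{7}
$$
The directions $\theta_i=y_i/\|y_i\|$ are independent with density $g:=f_{r(M)^2}$. Using $y_1^\top r(M)^{-2}y_1=1$, then (7) and the independence of $v$ and $u_1$, we get
$$
\frac{f_M(\theta_1)}{g(\theta_1)}
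=(\det R)^{1/2}\left(\frac{y_1^\top M^{-1}y_1}{y_1^\top r(M)^{-2}y_1}\right)^{-d/2}
=(\det R)^{1/2}a_1^{-d/2}
=\mathbb E[\Omega\mid u_1].
$$
It follows that $\Pr(J=1\mid\theta_1)=f_M(\theta_1)/g(\theta_1)-\frac12$, and so $\Pr(J=2)=\frac12$. As $J$ is independent of $\theta_2$, the density of $\theta_J$ is
$$
g\Big(\frac{f_M}{g}-\frac12\Big)+\frac12\,g=f_M .
$$

Finally, an $\mathcal N(0,M)$ vector can be written as $\chi M^{1/2}u$, with $u$ uniform on the sphere and independent of $\chi$. If $\theta$ is its direction, then $M^{1/2}u=\theta/\sqrt{\theta^\top M^{-1}\theta}$. Step 5 applies this same formula to $\theta_J$, so $Z\sim\mathcal N(0,M)$. Hence $MY_0+\sqrt{T-\delta}\,Z$ has law (1).

### C.4 The budget

For $p\ge0$, set $t_p=(\delta+pT)/(1+p)\in[\delta,T)$. Direct computation gives
$$
Mx=x+(T-\delta)s_T(x),\qquad (M+pI)^{-1}x=\frac{x-(T-t_p)\,s_{t_p}(x)}{1+p}.
$$
Each of these operations costs one query.

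By partial fractions, $r(\mu)$ and $r(\mu)/\mu$ are linear combinations of $1$, $1/\mu$ and the $1/(\mu+p_k)$. Thus $n+1$ queries at $u_i$ give both $y_i$ and $M^{-1}y_i$. Likewise, $1/r(\mu)$ and $\mu/r(\mu)$ are linear combinations of $1$, $\mu$ and the $1/(\mu+z_k)$. Thus $n+1$ queries at $v$ give both $w$ and $Mw$. One more query gives $MY_0$.

The total is $3n+4$, and all query points are known at the start. Minimality of $n$ gives $2n-1<\log(20d)/\omega(\bar\kappa)$, which with (2) yields the stated bounds. ∎

### C.5 The remaining errors

In an eigendirection of $\Sigma$ with eigenvalue $\lambda$, the variance of $\mathbb P_{T,\delta}$ is $\lambda+\delta-\lambda\mu^2$, where $\mu=(\lambda+\delta)/(\lambda+T)\le(\lambda_{\max}+\delta)/T$. For $\delta=0$, (F2) gives the first bound in (5). The second follows from $|\sqrt{\lambda+\delta-\lambda\mu^2}-\sqrt\lambda|\le\sqrt\delta+\sqrt\lambda\,\mu$.

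## Appendix D. Proof of Theorem 3 (all samplers)

### D.1 Overview

We take $\Sigma=U\Lambda U^\top$, where $U$ is a uniformly random orthogonal matrix and $\Lambda$ is diagonal with $2N+2$ distinct eigenvalues of large multiplicity. The norms of the output in the eigenspaces then follow a random function $c$ of the form in Lemma A.2. That lemma applies to each realization of $c$, so one of these norms is wrong.

### D.2 Reduction to rational functions

**Lemma D.1.** *Let $\Lambda$ be positive definite and diagonal, and let $X$ be the output of a sampler with budget $N$ on $\Sigma=U\Lambda U^\top$. The pair $(U,X)$ can be constructed together with independent standard Gaussian vectors $g_1,\dots,g_{N+1}$ so that*
$$
U^\top X=\sum_{i=1}^{N+1}P_i(\Lambda)Q(\Lambda)^{-1}g_i .
$$
*Here $Q(\lambda)=\prod_{k=1}^N(\lambda+t_k)$ with $t_k\ge0$, and $\deg P_i\le N$. These polynomials are random and may depend on the $g_i$.*

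*Proof.* We may assume that the sampler makes exactly $N$ queries. We draw its internal randomness first and reveal $U$ gradually. At each stage, $U^\top$ is known on a subspace $V$, with image $\tilde V$, and $U$ is conditionally uniform among the orthogonal matrices consistent with this information. By invariance of Haar measure, this property is preserved when we reveal $U^\top x$, or $U\tilde y$, for a vector $x$ or $\tilde y$ determined by the past.

We answer the $k$-th query $(t_k,x_k)$ in two steps.

First, we reveal $\tilde x_k=U^\top x_k$. Let $x_k^\perp$ be the component of $x_k$ orthogonal to $V$. Its image is uniform on the sphere of radius $\|x_k^\perp\|$ in $\tilde V^\perp$. We generate this image by projecting a fresh standard Gaussian vector $g_k$ onto $\tilde V^\perp$ and rescaling. Consequently $\tilde x_k\in\tilde V+\mathbb Rg_k$.

Second, we set $\tilde y_k=(\Lambda+t_kI)^{-1}\tilde x_k$ and reveal $U\tilde y_k=-s_{t_k}(x_k)$, using independent randomness. The new space $\tilde V$ is spanned by the old one, $\tilde x_k$ and $\tilde y_k$.

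With $Q_k(\lambda)=\prod_{l\le k}(\lambda+t_l)$, induction shows that after $k$ queries
$$
\tilde V\subseteq\Big\{\sum_{i\le k}P_i(\Lambda)Q_k(\Lambda)^{-1}g_i:\ \deg P_i\le k\Big\}.
$$
The output $X$ is determined by the past. Applying the first step to $X$, with a last vector $g_{N+1}$, proves the formula. We then complete $U$ uniformly. ∎

### D.3 Parametric lower bound

**Proposition D.2.** *Let $r$ be interlacing of degree $N$, and let $0<\lambda_0<\dots<\lambda_{2N+1}$. Suppose that $\beta,\Delta>0$ satisfy, for every $j$,*
$$
\Delta_j:=(-1)^j\big(r(\lambda_j)-\sqrt{\lambda_j}\big)\ge\max\Big\{\Delta,\ \beta\big(r(\lambda_j)+\sqrt{\lambda_j}\big)\Big\},
$$
*and that $\Gamma:=d\beta^2/(N+1)^2\ge512$. Then, for every sampler with budget $N$, there is a $\Sigma$ with spectrum $\{\lambda_0,\dots,\lambda_{2N+1}\}$ such that*
$$
\mathrm{TV}(\mathbb P_N,\mathbb P)\ge1-8e^{-\Gamma/128},\qquad W_2(\mathbb P_N,\mathbb P)\ge\frac{\Delta}{5}\sqrt{\frac d{N+1}} .
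$$

*Proof.* The hypotheses imply $\beta<1$ and $d\ge2N+2$. Give each $\lambda_j$ a multiplicity
$$
d_j\ge\Big\lfloor\frac{d}{2N+2}\Big\rfloor\ge D:=\frac d{4(N+1)},
$$
and let $\Pi_j$ extract the corresponding coordinates. Define
$$
\mathcal A=\Big\{x:\ \Big|\frac{\|\Pi_jx\|}{\sqrt{d_j\lambda_j}}-1\Big|\le\frac\beta2\ \text{ for all }j\Big\}.
$$

*Concentration.* Let $G_j$ be the $d_j\times(N+1)$ matrix with columns $\Pi_jg_i$, where the $g_i$ come from Lemma D.1. Since $\Gamma\ge64$, we have $\sqrt{N+1}\le\beta\sqrt{d_j}/4$. Apply (F3) with $t=\beta\sqrt{d_j}/4$ and take a union bound. For every $j$, all singular values of $G_j/\sqrt{d_j}$ lie in $[1-\beta/2,1+\beta/2]$, except on an event of probability at most
$$
4(N+1)e^{-\Gamma(N+1)/128}\le\eta:=4e^{-\Gamma/128}.
$$
The same estimate with one column shows that $\mathcal N(0,\Lambda)$ gives mass at least $1-\eta$ to $\mathcal A$.

*Separation.* Work on the event where the singular values are so bounded, and put $c=\sum_iP_i^2/Q^2$. By Lemma D.1, $\Pi_jU^\top X$ is the image under $G_j$ of a vector of norm $\sqrt{c(\lambda_j)}$. Hence
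$$
\Big(1-\frac\beta2\Big)\sqrt{c(\lambda_j)}\le\frac{\|\Pi_jU^\top X\|}{\sqrt{d_j}}\le\Big(1+\frac\beta2\Big)\sqrt{c(\lambda_j)} .
$$
This holds however $c$ depends on $G_j$. Let $j$ be the index given by Lemma A.2, and let $x\in\mathcal A$. If $j$ is even,
$$
\frac{\|\Pi_jU^\top X\|-\|\Pi_jx\|}{\sqrt{d_j}}\ge\Big(1-\frac\beta2\Big)r(\lambda_j)-\Big(1+\frac\beta2\Big)\sqrt{\lambda_j}\ge\frac{\Delta_j}2 .
$$
If $j$ is odd,
$$
\frac{\|\Pi_jx\|-\|\Pi_jU^\top X\|}{\sqrt{d_j}}\ge\Big(1-\frac\beta2\Big)\sqrt{\lambda_j}-\Big(1+\frac\beta2\Big)r(\lambda_j)\ge\frac{\Delta_j}2 .
$$
In both cases, $U^\top X$ is at distance at least $\sqrt D\,\Delta/2$ from $\mathcal A$.

*Conclusion.* This separation has probability at least $1-\eta$ on average over $U$, hence also for some fixed $U$. For that $U$, under any coupling of $X$ with $X'\sim\mathbb P$, we have $\|X-X'\|\ge\sqrt D\,\Delta/2$ with probability at least $1-2\eta$. This gives the total variation bound. Since $1-2\eta\ge1-8e^{-4}>0.85$, it also gives the $W_2$ bound. ∎

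### D.4 Choice of the spectrum

For $\kappa<\infty$, take $r$ and the $\lambda_j$ from Lemma A.1(i). Proposition D.2 applies with $\beta=e^{-(2N+1)\omega(\kappa)}$ and $\Delta=\beta\sqrt{\lambda_{\min}}$. This proves the first part of Theorem 3.

For $\kappa=\infty$, rescale so that $\lambda_{\max}=1$ and use Lemma A.1(ii). If $\lambda_0=0$, move it slightly to the right, keeping the error there at least $E_N/2$. Since $r(\lambda)+\sqrt\lambda\le2+E_N\le3$, we may take $\Delta=E_N/2$ and $\beta=E_N/6$. The hypothesis gives $\Gamma\ge136^2/36>512$, which proves the second part. ∎

## Appendix E. Proof of Corollaries 4 and 5 (threshold and $\varepsilon$-complexity)

### E.1 Threshold

By (2) and $\omega(\kappa)\le\pi$, we have $N_c\to\infty$ and $N_c\le d^{o(1)}$. If $N\le(1-\gamma)N_c$, then
$$
\Gamma\ge\frac{d^\gamma e^{-2\pi}}{(N_c+1)^2}\longrightarrow\infty,
$$
and Theorem 3 shows that the error tends to $1$. If $N\ge(1+\gamma)N_c$, Proposition 1 bounds the error by $20d^{-\gamma/2}$. Finally, for $\delta=0$ and any $T$, the budget of Theorem 2 is at most $6N_c(1+\log20/\log d)+6$. Letting $T\to\infty$ in (5) gives the last claim. ∎

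### E.2 Complexity: upper bounds

For total variation, use Theorem 2 with $\delta=0$ and $T$ large, or Proposition 1 for linear samplers. For $W_2$, four budgets are available.

- $O(L\log\kappa)$, from the first part of Proposition 1 with $(2N+1)\omega(\kappa)\ge L+3$.
- $O(L^2)$, from the second part of Proposition 1 and (3).
- $O(\log\kappa\log d)$, from Theorem 2 with $\delta=0$ and $T$ large.
- $O(L\log d)$, from Theorem 2 with $\delta=\varepsilon^2/(4d)$ and $T$ large. In this case $\bar\kappa\le1+4e^{2L}$, and (5) bounds the error by $\varepsilon$.

The smallest of the four has order $\min\{L,\log\kappa\}\min\{L,\log d\}$. The first two samplers are linear, and the smaller of their budgets has order $\min\{L,\log\kappa\}L$.

### E.3 Complexity: lower bounds

For total variation, put $\ell=\log\kappa$ and $h=\log d$. For $W_2$, put $\ell=\min\{L,\log\kappa\}$ and $h=\min\{L,\log d\}$. Restrict the spectrum to $[\lambda_{\max}e^{-\ell},\lambda_{\max}]$, and let $N=\lfloor\ell h/(16\pi^2)\rfloor$. Since $\omega(e^\ell)\le\min\{\pi,\pi^2/\ell\}$,
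$$
(2N+1)\,\omega(e^\ell)\le h/8+\pi .
$$
For large $d$ we have $N+1\le d^{1/4}\log d$, and therefore $\Gamma\ge e^{-2\pi}d^{1/4}/\log^2d\ge512$. Theorem 3 then gives a total variation error above $0.85$. In the Wasserstein case, $\sqrt{N+1}\le L$, and Theorem 3 gives
$$
W_2\ge\frac{\sqrt{d\lambda_{\max}}}{5L}\,e^{-\ell/2-h/8-\pi}\ge\varepsilon\,\frac{e^{3L/8-\pi}}{5L}>\varepsilon
$$
for $L\ge L_0$. In both cases the complexity exceeds $\ell h/(16\pi^2)$.

For linear samplers in $W_2$, the same computation applies with $h=L$ and with Proposition 1 in place of Theorem 3. In total variation, Proposition 1 forces $(2N+1)\omega(\kappa)\ge\log\big(\sqrt d/(100\varepsilon)\big)$. For $d\ge d_0$ and $\varepsilon<1/100$, this gives $N=\Omega(\log\kappa\,\log(d/\varepsilon))$. ∎
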